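\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title{A two-thirds law for nonparametric latency estimation\\ in mixture cure models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax risk for the latency of a mixture cure model at a covariate value is determined, up to constants, for arbitrary tails of the event and censoring times. The covariate is univariate. Relative to reference tails, the event density is twice differentiable in the covariate and the censoring survival function is Lipschitz. When the tails are comparable across covariate values, the rate $n^{-2/5}$ is attainable if and only if $\int\bar G^{-2/3}dF_0<\infty$, whereas the asymptotic variance of the usual kernel estimator is finite only if $\int\bar G^{-1}dF_0<\infty$. The minimax rate is attained by a product-limit estimator whose bandwidth is inversely proportional to the cube root of the number at risk. A rate-optimal selector of its tuning constant is given, and asymptotic normality is proven under the two-thirds condition for a nonrandom constant. An example is constructed in which the existing estimators, with one or two nonrandom bandwidths, lose a power of $n$. For heavy Koziol--Green censoring, the optimal exponent is also found when the covariate is reduced to $k$ fixed groups. The full rate then requires of order $\log\log n$ groups, and of order $\log n$ in a critical case.
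\end{abstract}

\section{Introduction}
\label{sec:1}

In many survival studies some patients will never relapse, and it is of interest to describe the time to relapse of the others. The mixture cure model of Boag (1949) separates the two questions. The survival function of the susceptible patients is called the \emph{latency}. Since it is normalized by the total probability of a relapse, its value at any time, however early, depends on the last part of the follow-up, where few patients remain under observation.

A fully nonparametric treatment with a covariate starts from the conditional product-limit estimator of Beran (1981); see also Dabrowska (1987). Xu and Peng (2014) used it to estimate the probability of cure, and L\'opez-Cheda et al.\ (2017a) derived a latency estimator from it. L\'opez-Cheda, J\'acome and Cao (2017b) showed that this estimator is asymptotically normal at the rate $n^{-2/5}$, assuming that follow-up extends strictly beyond the last possible event. They also considered a version with two bandwidths, and found by simulation that the second bandwidth adds little. Recently, Musta and Patilea (2026) obtained sequential confidence bands for the latency, again with all events occurring before the end of follow-up. For insufficient follow-up, Escobar-Bach and Van Keilegom (2019) and Beirlant et al.\ (2025) extrapolate under extreme value assumptions. Minimax results are available for regression (Stone 1980), also with a degenerate design (Ga\"iffas 2005), and for the conditional hazard rate (Efromovich 2024). We are not aware of published results that determine how the optimal rate for the conditional latency depends on the censoring in the tail.

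This paper asks how far the follow-up condition of L\'opez-Cheda et al.\ (2017b) can be relaxed, and whether one bandwidth remains enough. Let $F_0$ be the conditional distribution function of the susceptible subjects and $\bar G$ the conditional survival function of the censoring time. The asymptotic variance in that paper is finite when $\int\bar G^{-1}dF_0<\infty$. This is the familiar condition for the Kaplan--Meier estimator on the whole line (Gill 1983; Maller and Zhou 1992), and one might expect it to mark the limit of the rate $n^{-2/5}$. It does not. Under the smoothness assumptions of Section~\ref{sec:2}, and for tails that are comparable across covariate values, the necessary and sufficient condition is
\[
\int\bar G^{-2/3}\,dF_0<\infty .
\]
The rate is reached by widening the covariate window as the risk set shrinks. We also determine the minimax rate when this integral diverges and, for Koziol--Green tails, the number of windows that is needed.

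Several of the tools are classical. Local hazard estimators with weights computed from the current risk set, and their martingale analysis, go back to McKeague and Utikal (1990) and Li and Doss (1995). The matching of a bias--variance bound with a two-point lower bound follows Donoho and Liu (1991). The geometric recursion behind the exponents for $k$ groups resembles the one for batched bandits (Perchet et al.\ 2016; Gao et al.\ 2019), although the lower bound here rests on a dimension argument.

Section~\ref{sec:2} defines the estimator and gives the minimax risk and the limit distribution. Section~\ref{sec:3} deals with the choice of the tuning constant. Section~\ref{sec:4} contains the lower bounds for a limited number of bandwidths. All proofs are in the Appendix.

\section{Main results}
\label{sec:2}

\subsection{Notation and nonparametric estimators}

Let $X\in[-1,1]$ be a covariate with density $m$. The event time is $Y\in[0,\infty]$, with $Y=\infty$ for a cured subject. The censoring time $C$ is finite and independent of $Y$ given $X$. The sample consists of $n$ independent copies $(X_i,T_i,\delta_i)$ of $(X,\min\{Y,C\},1\{Y\le C\})$. Write $p(x)=P(Y<\infty|X=x)$, $\bar G(t|x)=P(C\ge t|X=x)$ and
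\[
S(t|x)=P(Y>t|X=x)=1-p(x)+p(x)S_0(t|x).
\]
The latency $S_0=1-F_0$ is to be estimated at the interior point $x=0$.

Let $K$ be a bounded symmetric density that vanishes outside $(-1,1)$. For a bandwidth $h(t)\ge0$, which may depend on time, put
\[
W_i(t)=\frac{K(X_i/h(t))\,1\{T_i\ge t\}}{\sum_jK(X_j/h(t))\,1\{T_j\ge t\}},
\]
with $W_i(t)=0$ if $h(t)=0$ or if the denominator vanishes. Define
\begin{equation}
\label{est}
\hat S(t)=\prod_{i:\,T_i\le t}\bigl(1-\delta_iW_i(T_i)\bigr),\qquad
\hat p=1-\hat S(\infty),\qquad
\hat S_0(t)=1-\frac{1-\hat S(t)}{\hat p}.
\end{equation}
For a constant bandwidth $h$ we write $\hat S_h$ and $\hat p_h$. Then $\hat S_h$ is the Beran estimator, and $\hat S_0$ is the estimator studied by L\'opez-Cheda et al.\ (2017b). Their version with two bandwidths is
\begin{equation}
\label{two}
\hat S_{0,h_1,h_2}(t)=1-\frac{1-\hat S_{h_1}(t)}{\hat p_{h_2}}.
\end{equation}
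A latency estimator is set to zero when its denominator is zero. Unlike (\ref{two}), the estimator (\ref{est}) is always a proper survival function.

To motivate the choice of $h(t)$, think of the bias as $\int h^2dF_0$ and of the variance as $\int(nh\bar G)^{-1}dF_0$. For a given value of the first integral, the second is smallest when $h^3$ is proportional to $1/\bar G$.

We allow the effect of the covariate to grow with time. Let $\ell:[0,\infty)\to(0,1]$ be a given nonincreasing function. It is the covariate distance within which subjects are still comparable at time $t$, and the basic case is $\ell\equiv1$. For $1\le r\le n$, let
\begin{equation}
\label{cube}
R(t)=\#\{i:\ T_i\ge t,\ |X_i|\le\ell(t)\},\qquad
h(t)=\begin{cases}\ell(t)\,\bigl(r/R(t)\bigr)^{1/3}&\text{if }R(t)\ge r,\\[2pt] 0&\text{otherwise.}\end{cases}
\end{equation}
The \emph{cube-root estimator} $\hat S_0^{(r)}$ is (\ref{est}) with this bandwidth and the uniform kernel.

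\subsection{Theoretical results}

The tails are described by a \emph{profile} $(F_*,\bar G_*,\ell)$. Here $F_*$ is a continuous distribution function on $[0,\infty)$ with $F_*(0)=0$, and $\bar G_*(t)=G_*([t,\infty))$ for a probability measure $G_*$ on $[0,\infty)$. Fix $L\ge4$, and let $\cP$ be the class of models that satisfy the following assumptions.

\begin{itemize}
\item[(A1)] The density $m$ is $L$-Lipschitz on $[-1,1]$, and $1/L\le m\le L$.
\item[(A2)] $P(Y\in dt|X=x)=a(t,x)\,dF_*(t)$ on $[0,\infty)$, and $p(x)\le1-1/L$. For $|x|\le\ell(t)$, the function $a(t,\cdot)$ is twice differentiable, $a(t,x)\ge1/L$, and $|\partial_x^ja(t,x)|\le L\,\ell(t)^{-j}$ for $j=0,1,2$.
\item[(A3)] For $|x|\le\ell(t)$, $\bar G(t|x)=b(t,x)\bar G_*(t)$, where $1/L\le b\le L$ and $b(t,\cdot)$ is Lipschitz with constant $L/\ell(t)$.
\end{itemize}

Smoothness in $x$ is thus measured relative to the size of the tails. This is a restriction that bounds on the derivatives of $S(t|x)$ alone would not imply. On the other hand, no smoothness in $t$ and no relation between $F_*$ and $\bar G_*$ are required.

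Put $g=\ell\,\bar G_*$ and, for $0<\gamma\le1$,
\[
v_\gamma(t)=\min\bigl\{1,(\gamma/g(t))^{1/3}\bigr\},\qquad
B(\gamma)=\int v_\gamma^2\,dF_*,\qquad
J=\int g^{-2/3}\,dF_*\in[1,\infty].
\]
The function $\gamma B(\gamma)$ increases continuously and strictly from $0$ to $1$. We can therefore define $\gamma_n$, $\omega_n$ and $r_n$ by
\begin{equation}
\label{omega}
n\gamma_nB(\gamma_n)=1,\qquad \omega_n=B(\gamma_n),\qquad r_n=n\gamma_n=1/\omega_n\in[1,n].
\end{equation}
The maximal risk of an estimator $\tilde S$ and the minimax risk are
\[
\cR(\tilde S)=\sup_{\cP}\Bigl(E\sup_{t\ge0}|\tilde S(t)-S_0(t|0)|^2\Bigr)^{1/2},\qquad
\cR_n=\inf_{\tilde S}\cR(\tilde S).
\]
Let $t_0$ be a median of $F_*$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$. In particular, they do not depend on the profile.

\begin{thm}
\label{thm:minimax}
For the class (A1)--(A3), every profile and every $n\ge1$, we have $\cR_n\asymp\omega_n$. More precisely:

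a) Every estimator satisfies $\sup_{\cP}E|\tilde S(t_0)-S_0(t_0|0)|\gtrsim\omega_n$.

b) For $1\le r\le n$, $\cR(\hat S_0^{(r)})\lesssim B(r/n)+1/r$. For $r=r_n$ the right-hand side equals $2\omega_n$.

c) For a fixed profile, $n^{2/5}\omega_n\to J^{3/5}$. Hence $\cR_n=O(n^{-2/5})$ if and only if $J<\infty$, and in that case $r=n^{2/5}$ attains this rate.
\end{thm}

If follow-up extends beyond the support of $F_*$, then $J<\infty$, so the rate of L\'opez-Cheda et al.\ (2017b) cannot be improved over $\cP$. Two examples show how much further that rate reaches.

First, take the profile of Koziol and Green (1976), that is, $\ell\equiv1$ and $\bar G_*=(1-F_*)^\kappa$. As $\gamma\to0$, the integral $B(\gamma)=\int_0^1\min\{1,\gamma u^{-\kappa}\}^{2/3}du$ is of order $\gamma^{2/3}$, $\gamma^{2/3}\log(1/\gamma)$ or $\gamma^{1/\kappa}$, according as $\kappa$ is below, equal to or above $3/2$. Hence, for $n\ge2$ and with constants that also depend on $\kappa$,
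\begin{equation}
\label{KG}
\cR_n\asymp
\begin{cases}
n^{-2/5},&\kappa<3/2,\\
n^{-2/5}(\log n)^{3/5},&\kappa=3/2,\\
n^{-1/(1+\kappa)},&\kappa>3/2.
\end{cases}
\end{equation}
In contrast, $\int\bar G^{-1}dF_0$ is infinite for all $\kappa\ge1$.

Second, let the latency and the censoring time be exponential with smooth positive rates $\alpha(x)$ and $\beta(x)$, let $p$ be smooth with values in $(0,1)$, and assume (A1). This model belongs to $\cP$ for large $L$, with the two distributions at $x=0$ as references and $\ell(t)=1/(1+t)$. Here $J<\infty$ means $\beta(0)<\frac32\alpha(0)$, while $\int\bar G^{-1}dF_0<\infty$ means $\beta(0)<\alpha(0)$.

Asymptotic normality also holds on the whole range $J<\infty$. Let $\lambda(s,x)=a(s,x)/S(s|x)$ be the hazard with respect to $F_*$, and put
\[
f(s,x)=m(x)S(s|x)\bar G(s|x),\qquad \pi(s)=P(T\ge s,\ |X|\le\ell(s)).
\]
For a fixed $t$ and a constant $\theta>0$, define
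\[
q(s)=\ell(s)\Bigl(\frac{\theta}{\pi(s)}\Bigr)^{1/3},\qquad
\zeta(s)=\frac{(1-p(0))(1-S(t|0))}{p(0)^2}-\frac{S(t|0)}{p(0)}\,1\{s\le t\}.
\]

\begin{thm}
\label{thm:normal}
Fix a model that satisfies (A1)--(A3) with $J<\infty$, and suppose that $m$ and each $b(s,\cdot)$ are differentiable at $0$. If $r=\theta n^{2/5}$, then, for every $t\ge0$,
\[
n^{2/5}\bigl(\hat S_0^{(r)}(t)-S_0(t|0)\bigr)\xrightarrow{d}
N\left(\int\zeta q^2\Bigl(\frac{\lambda''}{6}+\frac{\lambda'f'}{3f}\Bigr)dF_*,\ \int\frac{\zeta^2\lambda}{2qf}\,dF_*\right).
\]
Primes denote derivatives in $x$, all functions are evaluated at $x=0$, and both integrals are finite.
\end{thm}

The two terms of $\zeta$ have opposite signs, so that they cancel when $S_0(t|0)=0$. In Theorem~1 of the arXiv version of L\'opez-Cheda et al.\ (2017b) the corresponding terms are printed with the same sign, which should be kept in mind when the formulas are compared.

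\section{Bandwidth selection}
\label{sec:3}

The constant $r_n$ in (\ref{omega}) depends on the unknown tails. The classical bandwidth solves $nh^5\asymp1$. Its analogue here is to make the fifth powers of the relative bandwidths at the observed events add up to about one.

\begin{enumerate}
\item Split the sample into two disjoint parts of size $\lfloor n/2\rfloor$.
\item With the first part, compute $R(t)$ and
\[
\Psi(r)=\sum_i\delta_i\,1\{|X_i|\le\ell(T_i)\}\,\min\{1,r/R(T_i)\}^{5/3}.
\]
\item Let $\hat r$ be the largest $r\in\{1,2,4,\dots\}$ with $r\le\lfloor n/2\rfloor$ and $\Psi(r)\le1$. Put $\hat r=1$ if there is none.
\item With the second part, compute the cube-root estimator $\hat S_0^{(\hat r)}$.
\end{enumerate}

The procedure uses $\ell$, but it does not use $F_*$, $\bar G_*$ or $L$.

\begin{thm}
\label{thm:adapt}
For the class (A1)--(A3), every profile with the given $\ell$ and every $n\ge2$, we have $\cR(\hat S_0^{(\hat r)})\lesssim\cR_n$.
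\end{thm}

Thus one estimator attains all three rates in (\ref{KG}), with no logarithmic cost for adaptation.

\section{Lower bounds for a limited number of bandwidths}
\label{sec:4}

In this section $\ell\equiv1$ and $\bar G_*=(1-F_*)^\kappa$ with $\kappa>1$, and constants may depend on $\kappa$.

\subsection{The estimators with one and two bandwidths}

Let $X$ be uniform on $[-1,1]$, and let $C$ be exponential with rate $\kappa$ and independent of $(X,Y)$. With $t_0=\log2$, let
\begin{equation}
\label{example}
P(Y\in dt|X=x)=\tfrac12\bigl(1+x^2\,1\{t>t_0\}\bigr)e^{-t}\,dt,\qquad0\le t<\infty.
\end{equation}
This model belongs to $\cP$ with $F_*(t)=1-e^{-t}$, and $S_0(t|0)=e^{-t}$.

\begin{thm}
\label{thm:example}
In model (\ref{example}) with $\kappa>1$, for every kernel $K$ as in Section~\ref{sec:2},
\[
\liminf_{n\to\infty}\ n^{2/(2\kappa+3)}\inf_{h_1>0,\ 0<h_2\le1}E\bigl|\hat S_{0,h_1,h_2}(t_0)-S_0(t_0|0)\bigr|>0,
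\]
where the infimum is over nonrandom bandwidths.
\end{thm}

The result includes $h_1=h_2$, and the bandwidths may be chosen with knowledge of the model. By (\ref{KG}), a power of $n$ is lost for every $\kappa>1$. For $\kappa$ just below $3/2$ the exponent is close to $1/3$, while the cube-root estimator is asymptotically normal at the rate $n^{-2/5}$.

\subsection{Arbitrary estimators based on $k$ covariate groups}

A \emph{$k$-grouping} is a family of disjoint, possibly empty, Borel sets $A_1,\dots,A_k\subset[-1,1]$. It may depend on $n$ and on the profile, but not on the data. If $X_i\in A_j$, then $(j,T_i,\delta_i)$ is recorded. Subjects outside all groups are discarded. Let $\cR_{n,k}$ be the infimum of $\cR(\tilde S)$ over all $k$-groupings and all estimators based on the recorded data.

This covers every function of $k$ Beran estimators with the uniform kernel and nonrandom bandwidths, since $k$ nested windows determine $k$ groups. It also covers every analysis of a covariate, such as age, that has been divided in advance into $k$ classes. It does not cover arbitrary functions of a Beran curve with a nonuniform kernel, whose jump sizes carry information on individual covariates. Define
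\[
\rho=\frac1{2(\kappa-1)},\qquad \sigma_k=\rho+\rho^2+\dots+\rho^k,\qquad e_k=\frac{2\sigma_k}{5\sigma_k+1}.
\]

\begin{thm}
\label{thm:groups}
Consider the class (A1)--(A3) with $\ell\equiv1$, $\bar G_*=(1-F_*)^\kappa$ and $\kappa>1$.

a) Uniformly in $n\ge2$ and $k\ge1$,
\[
\cR_{n,k}\asymp n^{-e_k}\quad\text{if }\kappa\ne3/2,\qquad\quad
n^{-e_k}\lesssim\cR_{n,k}\lesssim k^{3/5}n^{-e_k}\quad\text{if }\kappa=3/2 .
\]

b) If $\kappa\ne3/2$, then $\cR_{n,k_n}=O(\cR_n)$ if and only if
\[
k_n\ge\frac{\log\log n}{|\log(2\kappa-2)|}-O(1).
\]
If $\kappa=3/2$, then $\cR_{n,k_n}=O(\cR_n)$ if and only if $\liminf k_n/\log n>0$.
\end{thm}

The exponents increase strictly from $e_1=2/(2\kappa+3)$ to $\min\{2/5,1/(1+\kappa)\}$. For $\kappa=3/2$ they are $1/3,\,4/11,\,3/8,\dots$ No fixed number of groups attains the minimax rate. Moreover, by Theorem~\ref{thm:example} the second bandwidth in (\ref{two}) does not improve on $e_1$. The proof of Theorem~\ref{thm:groups} shows that two bandwidths do attain $e_2$ when one is used for early times and the other for late times.

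\section*{Appendix}

Throughout, $c$ is a positive constant that may change from line to line, and $\varphi$ is a fixed smooth function with support in $(-1,1)$ and $\varphi(0)=1$. The norm of $L^2[-1,1]$ is denoted by $\|\cdot\|$.

Since $\ell$ is nonincreasing, (A2) gives $|\partial_x^jS(t|x)|\le L\ell(t)^{-j}$ for $|x|\le\ell(t)$ and $j=1,2$. Also $S\ge1/L$ and $p(0)\ge1/L$. Therefore, for $|x|\le\ell(t)$,
\begin{equation}
\label{basic}
\lambda(t,x)\asymp1,\qquad|\partial_x^j\lambda(t,x)|\lesssim\ell(t)^{-j}\quad(j=1,2),\qquad\pi(t)\asymp g(t).
\end{equation}
We will use that a binomial variable $Z$ with mean $\mu$ satisfies $E(Z+1)^{-1}\le1/\mu$ and $E(Z+1)^{-2}\le2/\mu^2$. If $Z$ has $\nu$ trials and success probability $s$, the first bound improves to $1/((\nu+1)s)$.

Put $\Lambda(t)=\int_0^t\lambda(s,0)\,dF_*(s)$, so that $S(t|0)=e^{-\Lambda(t)}$, and
\[
\hat\Lambda(t)=\sum_{i:\,T_i\le t}\delta_iW_i(T_i),\qquad
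\tilde\Lambda(t)=\int_0^t\sum_iW_i(s)\lambda(s,X_i)\,dF_*(s).
\]
We use the filtration generated by all the covariates and by the follow-up until time $t$. All the weights considered below are predictable, and almost surely no two event times coincide. Hence $M=\hat\Lambda-\tilde\Lambda$ is a square integrable martingale, with $d\langle M\rangle=\sum_iW_i^2\lambda(\cdot,X_i)\,dF_*$, and
\begin{equation}
\label{decomp}
\hat\Lambda(t)-\Lambda(t)=M(t)+\int_0^tD\,dF_*,\qquad D(s)=\sum_iW_i(s)\lambda(s,X_i)-\lambda(s,0).
\end{equation}

\pf{Theorem \ref{thm:minimax}}
We use a general upper bound and a two-point lower bound, which are proved below as Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

a) Write $v=v_{\gamma_n}$ and take
\[
\psi(t,x)=\eta\,v(t)^2\,\varphi\Bigl(\frac{x}{\ell(t)v(t)}\Bigr)1\{t>t_0\}.
\]
For a small absolute constant $\eta$, this function satisfies the derivative bounds of Lemma~\ref{lem:lower}. Since $gv^3\le\gamma_n$,
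\[
n\int\|\psi(t,\cdot)\|^2\bar G_*\,dF_*\le\eta^2\|\varphi\|^2\,n\int gv^5dF_*\le\eta^2\|\varphi\|^2\,n\gamma_nB(\gamma_n)\le1 .
\]
As $v$ is nondecreasing and $t_0$ is a median, $\int\psi(t,0)\,dF_*\ge\eta\,\omega_n/2$. Lemma~\ref{lem:lower} gives the claim.

b) Let $w_r=\min\{1,(r/R)^{1/3}\}$. Then $w_r^3\le\min\{1,2r/(R+1)\}$, and $R(t)$ is binomial with mean $n\pi(t)\asymp ng(t)$. It follows that
\begin{equation}
\label{wmom}
E\,w_r(t)^6\lesssim v_{r/n}(t)^6 .
\end{equation}
Apply Lemma~\ref{lem:upper} with $w=w_r1\{R\ge r\}$, for which $\tilde w=w_r$. On $\{R\ge r\}$ we have $1/(Rw_r)=Rw_r^5/r^2$, and $Rw_r^5\le rw_r^2$ always holds. Together with (\ref{wmom}), this gives
\begin{equation}
\label{fine}
\cR(\hat S_0^{(r)})^2\lesssim B(r/n)^2+\frac{B(r/n)}r .
\end{equation}
This proves b). For later use we record the finer bound that the same argument gives in each model of $\cP$:
\begin{equation}
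\label{finer}
E\sup_t|\hat S_0^{(r)}(t)-S_0(t|0)|^2\lesssim B(r/n)^2+\frac{U(r)}{r^2},\qquad U(r)=\int E[Rw_r^5]\,dF_* .
\end{equation}

c) We have $B(\gamma)=\gamma^{2/3}J_\gamma$, where $J_\gamma=\int\max\{g,\gamma\}^{-2/3}dF_*\ge1$ increases to $J$ as $\gamma\downarrow0$. By (\ref{omega}), $\gamma_n=(nJ_{\gamma_n})^{-3/5}\to0$ and $\omega_n=n^{-2/5}J_{\gamma_n}^{3/5}$. The last assertion follows from b), because $B(n^{-3/5})\le Jn^{-2/5}$. \qed

\begin{lem}
\label{lem:upper}
Let $K$ be uniform and $h(t)=\ell(t)w(t)$, where $w(t)\in[0,1]$ is a measurable function of $(t,R(t))$. Put
\[
\tilde w=w+1\{w=0\},\qquad z(t)=E\left[\frac{1\{w(t)>0\}}{(R(t)+1)\,\tilde w(t)}\right].
\]
Then, in every model of $\cP$, the estimator (\ref{est}) satisfies
\[
E\sup_t|\hat S_0(t)-S_0(t|0)|^2\lesssim\Bigl(\int(E\tilde w^4)^{1/2}dF_*\Bigr)^2+\int z\,dF_* .
\]
\end{lem}

\pf{Lemma \ref{lem:upper}}
Fix $t$ and condition on the set $\cI(t)$ of the indices counted by $R(t)$. This fixes $w$. The variables $X_i/\ell(t)$, $i\in\cI(t)$, are then independent, with a common density on $[-1,1]$ proportional to $f(t,\ell(t)\,\cdot)$. By (A1)--(A3), this density is Lipschitz and bounded above and away from zero, with constants that depend only on $L$.

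Suppose that $w>0$. The number $N(t)$ of these variables in $(-w,w)$ is binomial, with $R$ trials and a success probability of order $w$. Hence $E[(N+1)^{-1}|\cI]\lesssim1/((R+1)w)$. Conditionally on falling in $(-w,w)$, each variable has mean $O(w^2)$ and second moment at most $w^2$. By Taylor's formula and (\ref{basic}), the bounded variable $\lambda(t,X_i)-\lambda(t,0)$ then has mean $O(w^2)$. If $N\ge1$, then $D(t)$ is the average of $N$ such independent variables, and $\sum_iW_i^2=1/N$. If $N=0$ or $w=0$, all weights vanish and $|D(t)|\lesssim1$. Altogether,
\begin{equation}
\label{pointwise}
E\,D(t)^2\lesssim E\,\tilde w(t)^4+z(t),\qquad E\sum_iW_i(t)^2\lambda(t,X_i)\lesssim z(t).
\end{equation}
Apply Doob's inequality to $M$, and Minkowski's inequality to the integral in (\ref{decomp}). Since $(\int z^{1/2}dF_*)^2\le\int z\,dF_*$, we obtain the asserted bound for $E\sup_t|\hat\Lambda-\Lambda|^2$.

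It remains to pass to the latency. Duhamel's equation reads
\[
\frac{\hat S(t)}{S(t|0)}-1=-\int_0^t\frac{\hat S(s-)}{S(s|0)}\,d(\hat\Lambda-\Lambda)(s).
\]
The integrand is a product of two bounded monotone functions. Integration by parts therefore gives $\sup_t|\hat S(t)-S(t|0)|\lesssim\sup_t|\hat\Lambda-\Lambda|$. If $\hat p>0$, then $0\le(1-\hat S(t))/\hat p\le1$, and so
\[
|\hat S_0(t)-S_0(t|0)|\le\frac{|\hat S(t)-S(t|0)|+|\hat p-p(0)|}{p(0)}\le2L\sup_s|\hat S(s)-S(s|0)| .
\]
If $\hat p=0$, the middle term is at least one and the inequalities still hold. \qed

\begin{lem}
\label{lem:lower}
Let $\psi(t,x)$ be measurable and vanish for $t\le t_0$. Suppose that $\psi(t,0)\ge0$ and that $|\partial_x^j\psi(t,x)|\le\frac12\ell(t)^{-j}$ for $|x|\le1$ and $j=0,1,2$. For the full data, let $\Pi$ be the identity on $L^2[-1,1]$. For grouped data, let $\Pi$ be the orthogonal projection on the span of $1_{A_1},\dots,1_{A_k}$. If
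\[
n\int\|\Pi\psi(t,\cdot)\|^2\,\bar G_*(t)\,dF_*(t)\le1,
\]
then every estimator based on these data satisfies
\[
\sup_{\cP}E|\tilde S(t_0)-S_0(t_0|0)|\ge\frac1{12}\int\psi(t,0)\,dF_*(t).
\]
\end{lem}

\pf{Lemma \ref{lem:lower}}
Let $P_\psi$ be the model in which $X$ is uniform, $C$ has law $G_*$ and is independent of $(X,Y)$, and $a=(1+\psi)/2$. Both $P_\psi$ and $P_0$ belong to $\cP$. With $\Delta=\int\psi(t,0)\,dF_*\in[0,1/2]$, their latencies at $(t_0,0)$ are $1-1/(2+2\Delta)$ and $1/2$. These differ by at least $\Delta/3$.

Given $X=x$, the uncensored and the censored observations have the subdistributions
\[
\tfrac12(1+\psi(t,x))\,\bar G_*(t)\,dF_*(t)\qquad\text{and}\qquad
\Bigl(1-\tfrac12F_*(t)-\tfrac12\int_0^t\psi(s,x)\,dF_*(s)\Bigr)dG_*(t).
\]
The conditional $\chi^2$ divergence of $P_\psi$ from $P_0$ is thus at most
\[
\frac12\int\psi^2\bar G_*\,dF_*+\frac12\int\Bigl(\int_0^t\psi\,dF_*\Bigr)^2dG_*(t)\le\int\psi^2\bar G_*\,dF_*,
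\]
by the Cauchy--Schwarz inequality and Fubini's theorem. The subdistributions are affine in $\psi$. Conditioning on $X\in A_j$ instead of $X=x$ therefore replaces $\psi$ by its average over $A_j$, which is the value of $\Pi\psi$ on $A_j$.

The law of $X$ is the same in both models. For either type of data, the $\chi^2$ divergence of one observation is consequently at most $1/(2n)$. The Kullback--Leibler divergence of the samples is at most $1/2$, and by Pinsker's inequality so is their total variation distance. The sum of the two mean absolute errors is then at least $\Delta/6$. \qed

\pf{Theorem \ref{thm:normal}}
Constants may now depend on $\theta$. For the cube-root estimator $z\le Ew_r^2/r$, so (\ref{wmom}) and (\ref{pointwise}) give
\begin{equation}
\label{dom}
n^{2/5}\bigl(E\,D(s)^2\bigr)^{1/2}+n^{4/5}E\sum_iW_i(s)^2\lambda(s,X_i)\lesssim g(s)^{-2/3}.
\end{equation}
The right-hand side is $F_*$-integrable. By (\ref{basic}) and (A1)--(A3), it also dominates both integrands in the statement.

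Fix $s$ with $g(s)>0$. Then $R(s)/n\to\pi(s)$, $n^{1/5}h(s)\to q(s)$ and $n^{-4/5}N(s)\to2q(s)f(s,0)$ in probability. Condition on $\cI(s)$ and on which of its members lie in the window. The covariates in the window are independent, with density proportional to $f(s,\cdot)$ on $(-h,h)$. By a Taylor expansion, $D(s)$ has conditional mean $h^2\{\lambda''/6+\lambda'f'/(3f)\}+o(h^2)$ and conditional variance $O(h^2/N)$. Hence, in probability,
\begin{equation}
\label{limits}
n^{2/5}D(s)\to q^2\Bigl(\frac{\lambda''}6+\frac{\lambda'f'}{3f}\Bigr),\qquad
n^{4/5}\sum_iW_i(s)^2\lambda(s,X_i)\to\frac{\lambda}{2qf}.
\end{equation}
By (\ref{dom}), the first limit also holds in $L^1$, and it may be integrated with respect to $F_*$ by dominated convergence.

Next fix $t_1$ with $g(t_1)>0$. With probability tending to one, $R(t_1)\ge r$ and, for all $s\le t_1$,
\[
N(s)\ge\#\{i:\ T_i\ge t_1,\ |X_i|<\ell(t_1)(r/n)^{1/3}\}\ge c(t_1)\,n^{4/5}.
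\]
On this event the second expression in (\ref{limits}) is bounded on $[0,t_1]$, and $n^{2/5}\max_iW_i(s)\to0$ uniformly there. Thus the predictable variation of $n^{2/5}M$ converges in probability to $\int_0^{\cdot}\lambda/(2qf)\,dF_*$, and the part of it due to jumps above any fixed level tends to zero in probability. These are the conditions of Rebolledo's theorem (Andersen et al.\ 1993, Theorem II.5.1). The finite-dimensional distributions of $n^{2/5}M$ on $[0,t_1]$ therefore converge to those of a centered Gaussian martingale with this variance function.

By (\ref{dom}), the increments of $n^{2/5}M$ after $t_1$ have variance $\lesssim\int_{t_1}^\infty g^{-2/3}dF_*$. This bound tends to zero as $t_1\uparrow\sup\{s:g(s)>0\}$, so the convergence extends to $[0,\infty]$. By (\ref{decomp}), the values of $n^{2/5}(\hat\Lambda-\Lambda)$ at $t$ and at $\infty$ are jointly asymptotically normal.

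The sum of the squared jumps of $\hat\Lambda$ has expectation $E\langle M\rangle(\infty)=O(n^{-4/5})$. Hence $\log\hat S=-\hat\Lambda+O_P(n^{-4/5})$, uniformly in time. Finally,
\[
S_0(t|0)=1-\frac{1-e^{-\Lambda(t)}}{1-e^{-\Lambda(\infty)}}
\]
has partial derivatives $-S(t|0)/p(0)$ with respect to $\Lambda(t)$ and $(1-p(0))(1-S(t|0))/p(0)^2$ with respect to $\Lambda(\infty)$. The delta method gives the result. \qed

\pf{Theorem \ref{thm:adapt}}
Since $\gamma_n$ decreases with $n$, (\ref{omega}) gives $\omega_{\lfloor n/2\rfloor}\le3\omega_n$. We may therefore write $n$ for the size of each part. Below, $r$ runs over the powers of two in $[1,n]$.

Fix a model in $\cP$ and condition on the first part of the sample. Use (\ref{fine}) when $2\hat r>r_n$, and (\ref{finer}) otherwise. The mean squared error is then at most a constant times
\begin{equation}
\label{three}
\omega_n^2+\sum_{r\le r_n/2}P(\hat r=r)\frac{U(r)}{r^2}+E\,B(\hat r/n)^2 .
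\end{equation}
The statistic $\Psi(r)$ is nondecreasing in $r$. It is the integral of the predictable process $w_r^5\in[0,1]$ with respect to a counting process. By (\ref{basic}), its compensator is
\[
\Gamma(r)=\int w_r^5\sum_{i\in\cI(t)}\lambda(t,X_i)\,dF_*(t)\asymp\int Rw_r^5\,dF_* .
\]

We start with the sum in (\ref{three}). If $\hat r=r\le r_n/2$, then $\Psi(2r)>1$. Hence $P(\hat r=r)\le E\Psi(2r)\lesssim U(2r)\lesssim U(r)$. Moreover, summing two geometric series,
\[
\sum_{r\le r_n}\frac{Rw_r^5}{r}=\sum_{r\le r_n}\min\Bigl\{\frac Rr,\Bigl(\frac rR\Bigr)^{2/3}\Bigr\}\lesssim w_{r_n}^2 .
\]
By (\ref{wmom}), $\sum_{r\le r_n}U(r)/r\lesssim\omega_n$. The sum in (\ref{three}) is therefore $\lesssim\sum_{r\le r_n}(U(r)/r)^2\lesssim\omega_n^2$.

For the last term in (\ref{three}), define the nondecreasing function
\[
Q(r)=n\int_{\{g\ge\gamma_n\}}g\,v_{r/n}^5\,dF_* .
\]
Wherever $v_{r/n}>v_{\gamma_n}$, we have $g>\gamma_n$ and $gv_{r/n}^3>\gamma_n$. Thus $v_{r/n}^2\le v_{\gamma_n}^2+1\{g\ge\gamma_n\}\,gv_{r/n}^5/\gamma_n$, and integration gives
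\begin{equation}
\label{dual}
B(r/n)\le\omega_n\bigl(1+Q(r)\bigr).
\end{equation}

The events $\{T\ge t,\ |X|\le\ell(t)\}$ decrease with $t$. When $t$ runs over a nonempty block $\{2^j\gamma_n\le g<2^{j+1}\gamma_n\}$, $j\ge0$, their union and their intersection both have probability of order $2^j\gamma_n$. Apply Chernoff's bound to the two corresponding counts in every block. This yields an event $\Omega$ on which $R(t)\asymp ng(t)$ whenever $g(t)\ge\gamma_n$, with
\[
P(\Omega^c)\le2\sum_{j\ge0}\exp(-c2^jr_n)\lesssim r_n^{-2}=\omega_n^2 .
\]
On $\Omega$ we have $\Gamma(r)\ge cQ(r)$ for all $r$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the exponential supermartingale of a counting process gives $E\exp\{-\Psi(r)+\Gamma(r)/2\}\le1$. Consequently,
\[
P(\Omega,\ \Psi(r)\le1)\le e^{1-cQ(r)}.
\]
Given $y>0$, apply this to the smallest $r\ge2$ with $Q(r)>y$, if there is one. By the monotonicity of $\Psi$, we obtain $P(\Omega,\ \hat r\ge2,\ Q(\hat r)>y)\le e^{1-cy}$. In view of (\ref{dual}), the event $\Omega\cap\{\hat r\ge2\}$ contributes $O(\omega_n^2)$ to $E\,B(\hat r/n)^2$. So do the events $\{\hat r=1\}$ and $\Omega^c$, because $B(1/n)\le\omega_n$ and $B\le1$. Hence (\ref{three}) is $O(\omega_n^2)$, and Theorem~\ref{thm:minimax} completes the proof. \qed

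\pf{Theorem \ref{thm:example}}
Constants may now depend on $K$ and $\kappa$. In model (\ref{example}),
\[
p(0)=S_0(t_0|0)=\tfrac12,\qquad\lambda\le4,\qquad\lambda(t,x)-\lambda(t,0)\ge\tfrac12x^2\,1\{t>t_0\},
\]
and $\lambda(t,x)=\lambda(t,0)$ for $t\le t_0$. For any constant bandwidth, $\hat Se^{\tilde\Lambda}$ is the stochastic exponential of $-M$, and it is bounded by $e^4$. Hence
\begin{equation}
\label{expo}
E\bigl[\hat S(t)e^{\tilde\Lambda(t)}\bigr]=1,\qquad0\le t\le\infty .
\end{equation}

Write $\hat F=1-\hat S_{h_1}(t_0)$, $h=h_2$ and $\hat p=\hat p_h$. The absolute error is $\mathcal E=|1/2-\hat F/\hat p|$ if $\hat p>0$, and $\mathcal E=1/2$ otherwise. Two facts follow from (\ref{expo}). First, $\tilde\Lambda(t_0)\le\Lambda(t_0)$, so $E\hat F\le1/4$. Second, $E\hat S_h(\infty)\ge e^{-4}$, so
\begin{equation}
\label{plateau}
P\bigl(\hat S_h(\infty)\ge c_0\bigr)\ge c_0,\qquad c_0=e^{-4}/2 .
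\end{equation}
Put $h_*=n^{-1/(2\kappa+3)}$, and note that $(nh_*)^{-1/(1+\kappa)}=h_*^2$. We must exclude that $E\mathcal E/h_*^2\to0$ along some sequence of sample sizes and bandwidths. After passing to a subsequence, one of three cases occurs.

\emph{Case 1: $h\ge h_*$.} For the bandwidth $h$, write $\tilde\Lambda(\infty)-\Lambda(\infty)=\Delta_+-\Delta_-$, where
\[
\Delta_+=\int\sum_iW_i(s)\{\lambda(s,X_i)-\lambda(s,0)\}\,dF_*(s),\qquad
\Delta_-=\int1\Bigl\{\sum_iW_i(s)=0\Bigr\}\lambda(s,0)\,dF_*(s).
\]
Both are nonnegative. By (\ref{expo}) and $e^y\ge1+y$,
\[
\tfrac12=E\bigl[\hat S_h(\infty)e^{\Delta_+-\Delta_-}\bigr]\ge1-E\hat p+E\bigl[\hat S_h(\infty)\Delta_+\bigr]-E\Delta_- .
\]
Restricting the integral to $(t_0,2t_0)$ gives
\[
\Delta_+\ge\frac18\,\frac{\sum_iK(X_i/h)X_i^2\,1\{T_i\ge2t_0\}}{\sum_iK(X_i/h)} .
\]
Since $nh\to\infty$ and $h\le1$, Chebyshev's inequality shows that this exceeds $ch^2$ with probability tending to one. By (\ref{plateau}), $E[\hat S_h(\infty)\Delta_+]\ge ch^2$ for large $n$. On the other hand,
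\[
E\Delta_-\le4\int_0^1e^{-cnhu^\kappa}du\lesssim(nh)^{-1/\kappa}=o(h_*^2).
\]
Thus $E\hat p-1/2\ge ch_*^2$. Since $\mathcal E\ge\hat p/2-\hat F$ and $E\hat F\le1/4$, we obtain $E\mathcal E\ge ch_*^2$.

\emph{Case 2: $nh$ is bounded.} With probability bounded away from zero, no covariate lies in $(-h,h)$, and then $\mathcal E=1/2$.

\emph{Case 3: $h<h_*$ and $nh\to\infty$.} Put $u=(nh)^{-1/(1+\kappa)}\ge h_*^2$ and $t_u=\log(1/u)$, which exceeds $t_0$ for large $n$. Choose $c_1>0$ such that $\{K\ge c_1\}$ has positive measure. Consider the subjects with $T_i>t_u$ and $|X_i|<h$. With probability tending to one, their number is of exact order $nhu^\kappa=1/u$, and so is the number of those with $K(X_i/h)\ge c_1$. By (\ref{plateau}), these properties hold together with $\hat S_h(t_u)\ge c_0$ on an event of probability at least $c_0/2$.

This event is determined by the history until $t_u$, and we condition on such a history. It fixes $\hat F$ and $p_1=1-\hat S_h(t_u)$. Each of the subjects above is later observed to fail with a probability of order $u$, independently of the others. Hence each of the following outcomes has conditional probability bounded away from zero.
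\begin{itemize}
\item[(i)] None of them is observed to fail. Then $\hat p=p_1$.
\item[(ii)] One with $K(X_i/h)\ge c_1$ is observed to fail. Its weight is at least $cu$, so that $\hat p\ge p_1+c_2u\ge p_1(1+c_2u)$ for some $c_2>0$.
\end{itemize}
Let $c_3=c_2/8$. If $p_1=0$ or $|\hat F/p_1-1/2|\ge c_3u$, then $\mathcal E\ge c_3u$ in outcome (i). Otherwise, in outcome (ii) and for large $n$,
\[
\frac{\hat F}{\hat p}\le\frac{1/2+c_3u}{1+c_2u}\le\frac12-c_3u .
\]
In either situation $\mathcal E\ge c_3u$ with conditional probability bounded away from zero. Therefore $E\mathcal E\ge cu\ge ch_*^2$. \qed

\pf{Theorem \ref{thm:groups}}
Write $u(t)=1-F_*(t)$, which is uniformly distributed under $F_*$. With $\sigma_0=0$, we have $\sigma_j=\rho(1+\sigma_{j-1})$ and $1-5e_j/2=1/(5\sigma_j+1)$.

\emph{Upper bound in a).} For $1\le j\le k$, let $\xi_j=2^{-j}$ if $\rho>1$, $\xi_j=1/k$ if $\rho=1$, and $\xi_j=2^{j-k-1}$ if $\rho<1$. Then $\sum_j\xi_j\le1$. Put
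\[
\log A=\frac3{5\sigma_k}\sum_{j=1}^k\rho^{k-j+1}\log(1/\xi_j),\qquad\varepsilon=An^{-e_k}.
\]
If $\rho\ne1$, then $A\ge1$ is bounded uniformly in $k$. If $\rho=1$, then $A=k^{3/5}$. We must show that $\cR_{n,k}\lesssim\varepsilon$, and we may assume that $\varepsilon<1$.

Starting from $u_0=1$, define recursively
\[
h_j=(\xi_j\varepsilon/u_{j-1})^{1/2},\qquad u_j^{1-\kappa}=\xi_j\varepsilon^2nh_j .
\]
Then $y_j=\log(1/u_j)$ satisfies $y_j=\rho\{y_{j-1}+2\log(n\varepsilon^{5/2})+3\log\xi_j\}$. By the choice of $A$, this gives $y_k=e_k\log n$, so $u_k\le\varepsilon$. Let $j_*\le k$ be the first index with $u_{j_*}\le\varepsilon$. For $j\le j_*$ we have $h_j\le1$.

Set $h(t)=h_j$, where $j$ is the smallest index in $\{1,\dots,j_*\}$ with $u(t)>u_j$. In that case $u_j<u(t)\le u_{j-1}$. If there is no such index, then $u(t)\le\varepsilon$, and we set $h(t)=0$. With the uniform kernel, the estimator (\ref{est}) uses at most $k$ nested windows, so it is based on a $k$-grouping. The two integrals in Lemma~\ref{lem:upper} satisfy
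\[
\int\tilde w^2dF_*\le\varepsilon+\sum_{j\le j_*}u_{j-1}h_j^2\le2\varepsilon,\qquad
\int z\,dF_*\lesssim\sum_{j\le j_*}\frac{u_j^{1-\kappa}}{nh_j}\le\varepsilon^2 .
\]
This proves the upper bound.

\emph{A general lower bound.} Fix an integer $\nu\ge1$ and put $k'=k+\nu-1$. For $0\le j\le k'$, define afresh
\[
\varepsilon=(n\nu)^{-e_{k'}},\qquad d=\frac{\log(n\nu)}{5\sigma_{k'}+1},\qquad u_j=e^{-2\sigma_jd},\qquad h_j=(\varepsilon/u_j)^{1/2},
\]
and let $h_{-1}=0$. Then $h_{k'}=1$ and $n\nu\varepsilon^{5/2}=e^d$. For $1\le j\le k'$ it follows that
\begin{equation}
\label{rec}
h_j/h_{j-1}=\exp(\rho^jd),\qquad n\nu\,\varepsilon^2u_j^{\kappa-1}h_{j-1}=1 .
\end{equation}
We claim that
\begin{equation}
\label{claim}
\cR_{n,k}\gtrsim\nu\varepsilon\qquad\text{whenever }\rho^jd\ge\log2\text{ for all }1\le j\le k' .
\end{equation}

Fix a $k$-grouping, with projection $\Pi$, and put $\varphi_j(x)=\varphi(x/h_j)$. Take any set of $k+1$ levels in $\{0,\dots,k'\}$. The range of $\Pi$ has dimension at most $k$. Hence there are coefficients $\alpha_i$, supported on this set and not all zero, with $\sum_i\alpha_i\Pi\varphi_i=0$. Choose a level $j$ in the set that maximizes $|\sum_{i\ge j}\alpha_i|$, and rescale so that this sum equals one. Then $|\alpha_i|\le2$ for all $i$. The function $\phi_j=\sum_{i\ge j}\alpha_i\varphi_i$ satisfies $\Pi\phi_j=-\Pi\sum_{i<j}\alpha_i\varphi_i$. Since $2h_{i-1}\le h_i\le1$, summing geometric series gives
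\begin{equation}
\label{hidden}
\phi_j(0)=1,\qquad\sup_x\bigl(|\phi_j|+|\phi_j'|+|\phi_j''|\bigr)\lesssim h_j^{-2},\qquad\|\Pi\phi_j\|^2\lesssim h_{j-1},
\end{equation}
with constants that depend only on $\varphi$.

Thus, among any $k+1$ levels, at least one admits a function satisfying (\ref{hidden}). As there are $k+\nu$ levels, there is a set $\mathcal H$ of $\nu$ levels that admit one. The time sets $E_j=\{t:\ u_j/4<u(t)<u_j/2\}$ are disjoint, lie beyond $t_0$, and have $F_*$-measure $u_j/4$. Take
\[
\psi(t,x)=\eta\sum_{j\in\mathcal H}1_{E_j}(t)\,h_j^2\,\phi_j(x).
\]
Then $\int\psi(t,0)\,dF_*=\eta\nu\varepsilon/4$. By (\ref{hidden}) and (\ref{rec}),
\[
n\int\|\Pi\psi(t,\cdot)\|^2\bar G_*\,dF_*\lesssim\eta^2n\sum_{j\in\mathcal H}u_j^{1+\kappa}h_j^4h_{j-1}
=\eta^2n\sum_{j\in\mathcal H}\varepsilon^2u_j^{\kappa-1}h_{j-1}\le\eta^2 .
\]
For a small absolute constant $\eta$, Lemma~\ref{lem:lower} applies and proves (\ref{claim}).

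\emph{Lower bound in a).} Take $\nu=1$, so that $\varepsilon=n^{-e_k}$. It remains to consider the case in which the condition in (\ref{claim}) fails. If $\rho\ge1$, then $n\varepsilon^{5/2}=e^d<2$. If $\rho<1$, then $(2\kappa-3)\sigma_k=1-\rho^k$, and hence $n\varepsilon^{1+\kappa}=\exp(\rho^kd)<2$. In both cases (\ref{KG}) gives $\varepsilon\lesssim\cR_n\le\cR_{n,k}$.

\emph{Part b).} Let $\kappa\ne3/2$ and $e_\infty=\min\{2/5,1/(1+\kappa)\}$. If $\rho>1$, then $e_\infty-e_k=2/(25\sigma_k+5)\asymp\rho^{-k}$. If $\rho<1$, then $e_\infty-e_k\asymp\sum_{j>k}\rho^j\asymp\rho^k$. By a) and (\ref{KG}), $\cR_{n,k}/\cR_n\asymp n^{e_\infty-e_k}$. This ratio is bounded if and only if $e^{-k|\log\rho|}\log n$ is bounded, which is the stated condition.

Let $\kappa=3/2$, so that $e_k=2/5-2/(25k+5)$. For $k=\lceil c\log n\rceil$ with any fixed $c>0$, the upper bound in a) is $O(n^{-2/5}(\log n)^{3/5})$. Since $\cR_{n,k}$ is nonincreasing in $k$, the condition is sufficient. Conversely, suppose that $y=(\log n)/k\ge7$, and take $\nu=k$. Then $k'=2k-1$ and $d\ge y/10\ge\log2$. By (\ref{claim}) and (\ref{KG}),
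\[
\cR_{n,k}\gtrsim k\,(nk)^{-e_{2k-1}}\ge k^{3/5}n^{-2/5}e^{y/25}\asymp y^{-3/5}e^{y/25}\,\cR_n .
\]
The last factor multiplying $\cR_n$ is unbounded if $y$ is, so the condition is necessary. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andersen PK, Borgan \O, Gill RD, Keiding N (1993) Statistical models based on counting processes. Springer, New York

Beirlant J, Bladt M, Van Keilegom I (2025) Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243

Beran R (1981) Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley

Boag JW (1949) Maximum likelihood estimates of the proportion of patients cured by cancer therapy. J R Stat Soc B 11:15--53

Dabrowska DM (1987) Non-parametric regression with censored survival time data. Scand J Stat 14:181--197

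Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. Ann Stat 19:633--667

Efromovich S (2024) Conditional hazard rate estimation for right censored data. Bernoulli 30:2423--2449

Escobar-Bach M, Van Keilegom I (2019) Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. arXiv:1909.08436

Ga\"iffas S (2005) Convergence rates for pointwise curve estimation with a degenerate design. Math Methods Stat 14:1--27

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. Adv Neural Inf Process Syst 32

Gill RD (1983) Large sample behaviour of the product-limit estimator on the whole line. Ann Stat 11:49--58

Koziol JA, Green SB (1976) A Cram\'er--von Mises statistic for randomly censored data. Biometrika 63:465--474

Li G, Doss H (1995) An approach to nonparametric regression for life history data using local linear fitting. Ann Stat 23:787--823

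L\'opez-Cheda A, Cao R, J\'acome MA, Van Keilegom I (2017a) Nonparametric incidence estimation and bootstrap bandwidth selection in mixture cure models. Comput Stat Data Anal 105:144--165

L\'opez-Cheda A, J\'acome MA, Cao R (2017b) Nonparametric latency estimation for mixture cure models. TEST 26:353--376. arXiv:2401.16954

Maller RA, Zhou S (1992) Estimating the proportion of immunes in a censored sample. Biometrika 79:731--739

McKeague IW, Utikal KJ (1990) Inference for a nonlinear counting process regression model. Ann Stat 18:1172--1187

Musta E, Patilea V (2026) Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. Ann Stat 44:660--681

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348--1360

Xu J, Peng Y (2014) Nonparametric cure rate estimation with covariates. Can J Stat 42:1--17

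\endgroup

\end{document}
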